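\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\inprod}[2]{\langle #1, #2 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rk}{\mathcal{R}_k}
\newcommand{\simplex}{\Delta_{\Y}}
\newcommand{\ones}{\mathbf{1}}

\title{A Short Consistency Proof for the Polyhedral Top-$k$ Surrogate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In top-$k$ classification, a learner names $k$ out of $n$ labels and succeeds
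if the true label is among them. Finocchiaro, Frongillo, Goodwill, and Thilagar
gave a convex piecewise-linear surrogate for this task and showed that it is
consistent with the argmax link. Their proof computes every minimizer of the
surrogate by subdifferential calculus, separates these minimizers from the
incorrectly linked reports, and invokes a general theorem on polyhedral losses.
We replace all three steps by one transfer of probability mass. The resulting
proof is a few lines long, relies on no outside results, and has no case
distinctions. A weighted version of the transfer gives a linear regret bound
with the optimal constant, $\max\{k,n-k\}+1$.
\end{abstract}

\section{Introduction}

Image classifiers and search engines are often allowed several guesses, and are
penalized only when every guess is wrong. With $k$ guesses, this penalty is the
\emph{top-$k$ loss}. In practice one trains a vector of scores on a
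\emph{surrogate loss} and predicts the $k$ labels with the highest scores, a
rule called the \emph{argmax link}. The surrogate and link are
\emph{consistent} if driving the surrogate risk to its minimum does the same to
the top-$k$ risk.

Surrogates that are \emph{polyhedral}, meaning convex and piecewise linear, are
attractive because their consistency always comes with a linear regret
bound~\citep{frongillo2021}. The natural hinge-like
candidates~\citep{lapin2015,lapin2016} turned out to be inconsistent, however,
and \citet{yang2020} conjectured that no polyhedral surrogate is calibrated for
top-$k$. The main theorem of \citet[Theorem~4.4]{topk2022} refutes this
conjecture: an explicit polyhedral surrogate $L_k$ is consistent with the
argmax link.

We give an elementary proof of that theorem for all $n$ and $k$, all label
distributions, and all tie-breaking rules (\S~\ref{sec:proof}). The surrogate
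$L_k$ is a maximum over distributions, so one well-chosen distribution suffices
to bound it from below. Given a suboptimal prediction, we obtain this
distribution by moving a little mass from each omitted label to each less
likely predicted label. We review the existing argument in
\S~\ref{sec:previous}. Finally, as a supplement which the main proof does not
need, we use the same idea to find the best constant in the regret bound for
$L_k$ (\S~\ref{sec:regret}).

\section{Setting}

Let $\Y=\{1,\ldots,n\}$ be the labels and $\simplex$ the distributions on them.
Predictions lie in $\Rk=\{S\subseteq\Y \mid |S|=k\}$, and the top-$k$ loss
$\ell_k(S,y)$ is $0$ if $y\in S$ and $1$ otherwise. We assume $1\le k<n$, since
for $k=n$ there is only one prediction and nothing to prove.

For $x\in\reals^n$ and $A\subseteq\Y$, write $x(A)=\sum_{i\in A}x_i$. Let
$\ones_A$ be the indicator vector of $A$, let $e_i=\ones_{\{i\}}$, and let
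$x_{[m]}$ be the $m$th largest entry of $x$. Define
\[
  \sigma_m(x)=\max_{|A|=m}x(A),
  \qquad
  T_k(x)=\{S\in\Rk \mid x(S)=\sigma_k(x)\}.
\]
A set in $T_k(x)$ cannot be improved by exchanging one label, so
\begin{equation}\label{eq:order}
  S\in T_k(x),\quad i\in S,\quad j\notin S
  \quad\Longrightarrow\quad x_i\ge x_j.
\end{equation}

\subsection{Links and Calibration}

Write $\E_p$ for expectation over $Y\sim p$. As $\E_p\,\ell_k(S,Y)=1-p(S)$, the
optimal predictions for $p$ are the members of $T_k(p)$. An \emph{argmax link}
is any map $\psi_k:\reals^n\to\Rk$ with $\psi_k(u)\in T_k(u)$ for all $u$. As
in~\citep{topk2022}, consistency is expressed through the following pointwise
condition~\citep{tewari2007,ramaswamy2016}.

\begin{definition}
A surrogate $L:\reals^n\times\Y\to\reals_+$ and a link $\psi:\reals^n\to\Rk$
are \emph{calibrated} with respect to $\ell_k$ if every $p\in\simplex$
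satisfies
\[
  \inf_{u\,:\,\psi(u)\notin T_k(p)} \E_p L(u,Y)
  \;>\; \inf_{u\in\reals^n}\E_p L(u,Y),
\]
with the convention $\inf\emptyset=+\infty$.
\end{definition}

\subsection{The Surrogate}

The surrogate of \citet[\S~4.1]{topk2022} is defined by
\begin{equation}\label{eq:surrogate}
  L_k(u,y)=\max_{q\in\simplex}\bigl\{\inprod{q}{u}+1-\sigma_k(q)\bigr\}-u_y.
\end{equation}
It is convex in $u$, and the choice $q=e_y$ shows that it is nonnegative.

\section{Previous Consistency Proofs}\label{sec:previous}

Eq.~\eqref{eq:surrogate} is an instance of a general construction which builds
a surrogate from the Bayes risk of the target
loss~\citep{fathony2016,duchi2018,embedding2024}. The embedding framework of
\citet{embedding2024} guarantees that \emph{some} link is calibrated for such a
surrogate. A prescribed link needs its own argument; see \citet{fei2026} for a
different surrogate which embeds its target but fails with argmax.

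\citet{topk2022} handle $\psi_k$ in three steps. They first describe all
minimizers of $\E_p L_k(\cdot,Y)$ as the sum of a polytope, a cone, and a line,
using Fenchel duality and the subdifferential rules for maxima and sums (their
Lemma~4.3 and \S~D.1). They then show, separately for $p_{[k]}>0$ and
$p_{[k]}=0$, that incorrectly linked reports lie at distance at least $1/(2n)$
from this set. Lastly, they apply the theorem that such separation implies
calibration for polyhedral losses~\citep{embedding2024}. We know of no other
proof for general $k$.

Ties make the second step delicate. In the arXiv version, the case $p_{[k]}>0$
uses the claim that a suboptimal set contains a label of probability below
$p_{[k]}$. This claim fails for
\begin{equation}\label{eq:example}
  k=2,\qquad p=\bigl(\tfrac12,\tfrac14,\tfrac14\bigr),\qquad S=\{2,3\},
\end{equation}
so that route requires a further case. The proof below covers such ties
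automatically.

For $k=1$, calibration is due to \citet[Proposition~5]{duchi2018}, who also
prove a regret bound with constant $n$. \citet{nowak2020} extend that bound to
a class of symmetric losses whose predictions are themselves labels.

The closest precedent for our argument is the familiar device of swapping two
coordinates to show that a symmetric loss preserves
order~\citep{zhang2004,duchi2018,blondel2020}. Moving mass from a larger
coordinate to a smaller one is also classical, as the Pigou--Dalton transfer of
majorization theory~\citep{marshall2011}. Since $\sigma_k$ is not strictly
convex, a single such transfer may leave it unchanged. Our observation is that
transferring along all misordered pairs at once decreases it strictly.

\section{A New Proof of Consistency}\label{sec:proof}

We first read the basic properties of $L_k$ off its definition
(\S~\ref{sec:basic}), and then prove the theorem (\S~\ref{sec:calibrated}).

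\subsection{Basic Properties of $L_k$}\label{sec:basic}

The facts in this subsection are known~\citep{duchi2018,topk2022}; we prove
them to keep the paper self-contained. Averaging eq.~\eqref{eq:surrogate} over
$Y\sim p$ gives
\begin{equation}\label{eq:lower}
  \E_p L_k(u,Y)\;\ge\;1-\sigma_k(q)+\inprod{q-p}{u}
  \qquad\text{for every } q\in\simplex.
\end{equation}
For $T\in\Rk$ we have $q(T)\le\sigma_k(q)$, with equality when $q$ is supported
on $T$. Hence
\begin{equation}\label{eq:embed}
  L_k(\ones_T,y)=\ell_k(T,y).
\end{equation}
Taking $q=p$ in eq.~\eqref{eq:lower} and $T\in T_k(p)$ in eq.~\eqref{eq:embed},
we get
\begin{equation}\label{eq:bayes}
  \min_{u\in\reals^n}\E_p L_k(u,Y)=1-\sigma_k(p).
\end{equation}
In the language of~\citep{embedding2024}, eqs.~\eqref{eq:embed}
and~\eqref{eq:bayes} say that $L_k$ embeds $\ell_k$ via $T\mapsto\ones_T$.

The next lemma shows that $L_k$ is polyhedral. It plays no role in calibration.

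\begin{lemma}\label{lem:polyhedral}
$L_k(u,y)=\max_{1\le m\le n}
\bigl\{\frac{\sigma_m(u)}{m}+\bigl(1-\frac km\bigr)_+\bigr\}-u_y$.
In particular, $L_k(\cdot,y)$ is a maximum of finitely many affine functions.
\end{lemma}

\begin{proof}
We use the standard decomposition of $q\in\simplex$ into level sets. List the
labels in nonincreasing order of $q$, and let $A_m$ consist of the first $m$.
Then $q=\sum_m\lambda_m\ones_{A_m}/m$, where the weights
$\lambda_m=m(q_{[m]}-q_{[m+1]})$, with $q_{[n+1]}=0$, are nonnegative and sum
to $1$. Since $\sigma_k(q)=q(A_k)=\sum_m\lambda_m\min\{1,k/m\}$,
\[
  \inprod{q}{u}+1-\sigma_k(q)
  =\sum_{m=1}^n\lambda_m
   \Bigl(\frac{u(A_m)}{m}+\Bigl(1-\frac km\Bigr)_+\Bigr).
\]
This average is at most the stated maximum over $m$. Conversely, the $m$th term
of that maximum is attained when $q$ is uniform on $m$ labels with the largest
scores.
\end{proof}

\subsection{Every Argmax Link is Calibrated}\label{sec:calibrated}

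\begin{theorem}[{\citet[Theorem~4.4]{topk2022}}]\label{thm:main}
For every argmax link $\psi_k$, the pair $(L_k,\psi_k)$ is calibrated with
respect to $\ell_k$.
\end{theorem}

\begin{proof}
Fix $p\in\simplex$ and $S\in\Rk\setminus T_k(p)$. Call $(i,j)$ an
\emph{inversion} if $i\in S$, $j\notin S$, and $p_i<p_j$. Move mass $\delta$
from $j$ to $i$ for every inversion, obtaining
\[
  q=p+\delta\sum_{\text{inversions }(i,j)}(e_i-e_j).
\]
Only labels of positive probability give up mass. We may therefore fix
$\delta>0$ so small that $q\in\simplex$, and that every
$T\in\Rk\setminus T_k(p)$ still has $q(T)<\sigma_k(p)$.

Now let $T\in T_k(p)$. Mass moves only to strictly less likely labels, so by
eq.~\eqref{eq:order} none enters $T$ from outside. The sets $S\setminus T$ and
$T\setminus S$ have equal size and $p(S\setminus T)<p(T\setminus S)$, so some
$i\in S\setminus T$ and $j\in T\setminus S$ have $p_i<p_j$. This inversion
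carries mass out of $T$. Thus $q(T)<\sigma_k(p)$ here too, and we conclude that
$\sigma_k(q)<\sigma_k(p)$.

If $\psi_k(u)=S$, then every inversion has $u_i\ge u_j$ by
eq.~\eqref{eq:order}, so $\inprod{q-p}{u}\ge0$. As $q$ does not depend on $u$,
eqs.~\eqref{eq:lower} and~\eqref{eq:bayes} give
\[
  \inf_{u\,:\,\psi_k(u)=S}\E_p L_k(u,Y)
  \;\ge\;1-\sigma_k(q)
  \;>\;1-\sigma_k(p)
  \;=\;\min_{u\in\reals^n}\E_p L_k(u,Y).
\]
Taking the minimum over the finitely many $S\in\Rk\setminus T_k(p)$ completes
the proof.
\end{proof}

To illustrate, the example in eq.~\eqref{eq:example} has the two inversions
$(2,1)$ and $(3,1)$. With $\delta=1/12$, either transfer alone leaves
$\sigma_2$ at $3/4$. Together they produce the uniform distribution, for which
$\sigma_2=2/3$.

\section{Regret Comparison}\label{sec:regret}

We now quantify the gap in Theorem~\ref{thm:main}. For $p\in\simplex$, the
target and surrogate \emph{regrets} are
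\[
  r_p(S)=\sigma_k(p)-p(S),
  \qquad
  R_p(u)=\E_p L_k(u,Y)-\bigl(1-\sigma_k(p)\bigr).
\]
By the result of \citet{frongillo2021}, consistency and polyhedrality imply
$r_p(\psi_k(u))\le C\,R_p(u)$ for some constant $C$. Making each transfer
proportional to $p_j-p_i$ proves this bound directly, with the smallest
possible $C$. For $k=1$ we recover the constant $n$ of \citet{duchi2018}.

\begin{theorem}\label{thm:regret}
Let $c=\max\{k,n-k\}$ and let $\psi_k$ be any argmax link. For all
$p\in\simplex$ and $u\in\reals^n$,
\[
  r_p(\psi_k(u))\le(c+1)\,R_p(u).
\]
No smaller constant is valid for $\psi_k$.
\end{theorem}

\begin{proof}
Let $S=\psi_k(u)$ and $d_{ij}=(p_j-p_i)_+$, and set
\[
  q=p+\frac1{c+1}\sum_{i\in S,\;j\notin S}d_{ij}\,(e_i-e_j).
\]
A label $j\notin S$ gives up at most $kp_j/(c+1)\le p_j$, so $q\in\simplex$. As
before $\inprod{q-p}{u}\ge0$, so eq.~\eqref{eq:lower} gives
$R_p(u)\ge\sigma_k(p)-\sigma_k(q)$. To bound $\sigma_k(q)$, fix any $T\in\Rk$.

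\emph{Mass leaving $T$.}
Summing $d_{ij}\ge p_j-p_i$ along a bijection from $S\setminus T$ to
$T\setminus S$ yields
\[
  \sum_{i\in S\setminus T,\;j\in T\setminus S}d_{ij}
  \;\ge\;p(T)-p(S)\;=\;r_p(S)-r_p(T).
\]

\emph{Mass entering $T$.}
The pairs in $T\times(\Y\setminus T)$ split into $c$ matchings by the usual
cyclic coloring: number each side consecutively, and group the pairs by the sum
of their numbers modulo $c$. Within a matching $M$, replacing $i$ by $j$
whenever $d_{ij}>0$ turns $T$ into a member of $\Rk$ of mass
$p(T)+\sum_{(i,j)\in M}d_{ij}$. This mass is at most $\sigma_k(p)$, so each
matching contributes at most $r_p(T)$, and
\[
  \sum_{i\in T,\;j\notin T}d_{ij}\;\le\;c\,r_p(T).
\]

Combining the two estimates,
\[
  q(T)\;\le\;p(T)+\frac{c\,r_p(T)-r_p(S)+r_p(T)}{c+1}
  \;=\;\sigma_k(p)-\frac{r_p(S)}{c+1}.
\]
Maximizing over $T$ proves the bound. The examples showing optimality are in
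\S~\ref{app:sharp}.
\end{proof}

\section{Discussion}

The proof of Theorem~\ref{thm:main} is short because a single distribution $q$
serves every report linked to a given suboptimal set. The gap it certifies is
uniform over those reports, which is exactly what calibration asks for. One
therefore never has to locate all the minimizers of the surrogate, or to
convert distance from them into excess loss. The separation bound
of~\citep{topk2022} is no longer needed, though it too follows from the
transfer (\S~\ref{app:separation}).

The same strategy is available for any surrogate built from a Bayes risk as in
eq.~\eqref{eq:surrogate}. For each suboptimal prediction, it suffices to find a
distribution with larger Bayes risk under which no report linked to that
prediction has a smaller mean score. It would be interesting to know which
other targets admit such transfers for their natural links.

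\appendix

\section{Additional Derivations}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Optimality of the Constant in Theorem~\ref{thm:regret}}
\label{app:sharp}

Let $S=\{1,\ldots,k\}$. Consider either of the following choices of a family
$\F\subseteq\Rk$ and a distribution $p$.
\begin{enumerate}
\item $\F$ consists of the $k+1$ subsets of $\{1,\ldots,k+1\}$ of size $k$, and
  $p=e_{k+1}$.
\item $\F$ consists of the $n-k+1$ sets $\{1,\ldots,k-1\}\cup\{j\}$ with
  $k\le j\le n$, and $p$ is uniform on $\Y\setminus\{k\}$.
\end{enumerate}
In both, $S\in\F$ and $r_p(S)>0$, while $r_p(T)=0$ for all other $T\in\F$. The
average $\bar u=\frac1{|\F|}\sum_{T\in\F}\ones_T$ has nonincreasing entries.
For $0<t<1$, the report $u=(1-t)\bar u+t\ones_S$ therefore has $T_k(u)=\{S\}$,
which forces $\psi_k(u)=S$. By eq.~\eqref{eq:embed} we have
$R_p(\ones_T)=r_p(T)$, so convexity gives
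\[
  R_p(u)\le\Bigl(\frac{1-t}{|\F|}+t\Bigr)\,r_p(S).
\]
Letting $t\to0$ shows that any valid constant is at least $|\F|$. The larger of
the two families has $c+1$ members. \qed

\subsection{Recovering the Separation Bound}\label{app:separation}

The following statement implies the separation of $1/(2n)$ used
in~\citep{topk2022}.

\begin{proposition}
If $u$ minimizes $\E_p L_k(\cdot,Y)$ and $\psi_k(u')\notin T_k(p)$, then
$\|u-u'\|_\infty\ge\frac1{2(n-1)}$.
\end{proposition}

\begin{proof}
Let $S=\psi_k(u')$. Let $a$ be a least likely label in $S$ and $b$ a most
likely label outside $S$, so that $p_a<p_b$. Define $q$ as in the proof of
Theorem~\ref{thm:main}, but keep only the inversions involving $a$ or $b$.
There are at most $n-1$ of them.

Let $T\in T_k(p)$. As before, no mass enters $T$, and there is an inversion
$(i,j)$ with $i\notin T$ and $j\in T$. By eq.~\eqref{eq:order}, either
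$a\notin T$ or $b\in T$. Accordingly, $(a,j)$ or $(i,b)$ is a kept inversion
which carries mass $\delta$ out of $T$. For small enough $\delta>0$ we thus
have $q\in\simplex$ and $\sigma_k(q)\le\sigma_k(p)-\delta$.

Since $u$ is a minimizer, eqs.~\eqref{eq:lower} and~\eqref{eq:bayes} give
$\inprod{q-p}{u}\le-\delta$, whereas eq.~\eqref{eq:order} gives
$\inprod{q-p}{u'}\ge0$. Therefore
\[
  \delta\le\inprod{q-p}{u'-u}\le2(n-1)\,\delta\,\|u-u'\|_\infty.\qedhere
\]
\end{proof}

\end{document}
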